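# Sparsification with Trade-offs: Sharp Rates and Sparsity Thresholds for Newton-LESS on Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

With a dense $m\times n$ Gaussian matrix, the Newton Sketch converges on a $d$-dimensional problem at the rate $d/m$. Newton-LESS is known to keep this rate with about $\tau d$ non-zeros per row of the sketch, where the coherence $\tau\ge1$ measures the mismatch between the sparsity pattern and the leverage scores. For unregularized least squares, we determine how far the number $s$ of non-zeros can be lowered and what is lost beyond that point. We assume $m\gtrsim K\log K$ with $K\approx d+\tau d/s$, and we condition expectations on a high-probability event.

For every data matrix, we show that the best mean-square rate over constant step sizes is $\Lambda/m$ for an explicit eigenvalue $\Lambda$, up to an error that is of lower order whenever $s\gtrsim\tau$. When a few rows of constant leverage cause the coherence, this gives a sharp threshold $s^*$: the rate is asymptotically $\max\{1,s^*/s\}\cdot d/m$. We also show that uniform sparsification with $s=d$ keeps the Gaussian rate on all $n\times d$ matrices if and only if $n=o(d^2)$. Finally, for $s\gtrsim\tau$, a worst-case start and a slowly growing number of iterations, typical runs beat the mean-square rate by a factor of at most $3.56\ldots$ per iteration. We give an example that attains this factor.

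## 1 Introduction

Suppose that we wish to minimize $f(x)=\frac12\|Ax-b\|^2$, where $A\in\mathbb R^{n\times d}$ has rank $d\ge2$. Let $x^*$ be the minimizer and $H=A^\top A$ the Hessian. The Newton Sketch [PW16, PW17] avoids forming $H$ by drawing a fresh $m\times n$ random matrix $S_t$ at each step:

$$x_{t+1}=x_t-\mu_t\,(A^\top S_t^\top S_tA)^{-1}\nabla f(x_t).\tag{1}$$

For Gaussian $S_t$, the expected squared error shrinks by a factor of about $d/m$ per step, whatever the data [LP19].

Dereziński, Lacotte, Pilanci and Mahoney [DLPM21] proved that this rate survives sparsification, up to a factor $1\pm O(1/\sqrt d)$. Their method, Newton-LESS, uses $s\approx d$ non-zeros per row, placed according to leverage scores. Their uniform variant, LESS-uniform, is covered only for $s\approx\tau d$, which is as large as $n$ for the most coherent matrices. It nevertheless performed well in their experiments with $s=d$, and they posed explaining this as an open direction. This leads to our question:

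> On a given matrix, at what sparsity does the Newton Sketch stop converging like its Gaussian counterpart, and how does it converge from then on?

We answer it by computing the rate as a function of the data and the sparsity. The rate comes from a competition between two modes. In one, the error is spread over all directions and decays at the Gaussian rate. In the other, it concentrates along rows that the sparsity pattern undersamples. The second mode can have almost no effect on the rate until it overtakes the first, which produces a threshold.

**Contributions.** For least squares, and for sketch sizes satisfying (2) below, we obtain:

1. The leading non-Gaussian term in the second inverse moment of a sparsified sketch.
2. A two-sided formula for the mean-square rate, with a lower bound for every constant step size.
3. A sparsity threshold for each matrix, and tight worst-case sparsity requirements.
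4. A lower bound for typical runs over short horizons, with a sharp constant.

### 1.1 Main results

We study the sketches of [DLPM21], recalled in Definition 1. Each row has $s$ positions drawn from a distribution $p$, filled using sub-Gaussian variables with fourth moment $\kappa$. Thus $\kappa=1$ for random signs and $\kappa=3$ for Gaussians.

Let $P=AH^{-1}A^\top$, and let $l_i=P_{ii}$ be the leverage scores. We use three notions of coherence, which satisfy $1\le\bar\tau\le\tau_\circ\le\tau$:

$$\bar\tau=\sum_i\frac{l_i^2}{d^2p_i},\qquad \tau_\circ=\frac1d\bigg\|\Big(\frac{P_{ij}^2}{\sqrt{p_ip_j}}\Big)_{i,j}\bigg\|,\qquad \tau=\max_i\frac{l_i}{dp_i}.$$

Throughout the paper, we set

$$\alpha=1+\frac{\tau d}s,\quad K=d+\alpha,\quad \eta=\sqrt{K/m},\quad\text{and assume}\quad m\ge CK\log K.\tag{2}$$

For $s=\Omega(\tau)$, this is the requirement $m\gtrsim d\log d$ of [DLPM21].

Let $\mathrm{err}_T=\|x_T-x^*\|_H^2/\|x_0-x^*\|_H^2$. We write $\mathbb E_{\mathcal E}$ for expectation given that every sketch used satisfies $A^\top S_t^\top S_tA\succeq H/2$. Over $T$ steps, this event has probability at least $1-Tde^{-cm/K}$.

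Our formula involves the largest eigenvalue $\Lambda$ of the explicit operator (5). Up to an additive $1+|\kappa-3|$, it equals the Perron eigenvalue of the $n\times n$ matrix with entries

$$\Big(1-\frac1s\Big)l_i+\frac\kappa s\cdot\frac{P_{ij}^2}{p_j}.\tag{3}$$

**Theorem 1.** *Assume (2). For every constant step size $\mu$ there is a number $\rho(\mu)$ such that, for all $T$,*

$$\rho(\mu)^T\le\sup_{x_0}\mathbb E_{\mathcal E}\,\mathrm{err}_T\le\sqrt d\,\rho(\mu)^T.$$

*These rates satisfy*

$$\frac{\Lambda-C\eta\alpha}m\ \le\ \inf_{\mu\in\mathbb R}\rho(\mu)\ \le\ \rho\Big(1-\frac dm\Big)\ \le\ \frac{\Lambda+C\eta\alpha}m.$$

**Remark.** We always have $d-1\le\Lambda\le d+C\alpha$. So the error term is only an $O(\eta)$ fraction of the scale $\alpha/m$ on which the rate can depart from $d/m$. If $s=\Omega(\tau)$ and $d\to\infty$, the rate is $(1+o(1))\Lambda/m$. If $s\ll\tau$, the error term may exceed $\Lambda/m$ unless $m$ is larger than (2) requires.

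From now on, write $\rho=\rho(1-d/m)$ and $\varepsilon=C(\eta\tau/s+1/d)$.

**Corollary 2 (Threshold).** *Assume (2), and let $s^*=\kappa\tau_\circ$. Then*

$$\max\Big\{1+\frac{\kappa\bar\tau-1}s,\ \frac{s^*}s\Big\}-\varepsilon\ \le\ \frac{\rho}{d/m}\ \le\ \max\Big\{1,\frac{s^*}s\Big\}+\sqrt{\frac{\kappa\bar\tau}s}+\varepsilon.$$

*In particular, if $d,s\to\infty$ with $\tau=O(s)$, then $\rho=(1+o(1))d/m$ if and only if $\bar\tau=o(s)$ and $\limsup s^*/s\le1$.*

For example, take uniform $p$ and a matrix with $\max_il_i=1$ and $\sum_il_i^2=o(d)$. Then $s^*=\kappa n/d$, and for $s=\Omega(n/d)$ the rate is $(1+o(1))\max\{1,s^*/s\}\,d/m$. The guarantee of [DLPM21] requires $s\approx n$ for such a matrix.

**Corollary 3 (Worst case).** *Assume (2). With step size $1-d/m$, for every $x_0\neq x^*$ and every $T\ge1$,*

$$1-\frac1s-\varepsilon\ \le\ \frac{(\mathbb E_{\mathcal E}\,\mathrm{err}_T)^{1/T}}{d/m}\ \le\ 1+\frac{\kappa\tau-1}s+\varepsilon.$$

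*If $l_i/(dp_i)\in\{0,\tau\}$ for all $i$, then the ratio is at least $1+\frac{\kappa\tau-1}s-\varepsilon$. This lower bound holds for arbitrary step sizes, even if $\mu_t$ depends on $S_0,\dots,S_{t-1}$.*

The extremal condition holds for exact leverage score sparsification, with $\tau=1$. It also holds for uniform $p$ when $A$ consists of $k$ copies of $I_d$ followed by zero rows, with $\tau=n/(kd)$. This gives three conclusions for least squares under (2).

- At $s\asymp\tau d$, the relative error $O(1/\sqrt d)$ of [DLPM21] improves to $O(1/d)$.
- If $\kappa\tau\ge3/2$, then relative error $O(1/\sqrt d)$ holds in the worst case if and only if $s=\Omega(\tau\sqrt d)$.
- As $d\to\infty$, LESS-uniform with $s=d$ has rate $(1+o(1))d/m$ on all $n\times d$ matrices if and only if $n=o(d^2)$.

**Remark.** All four datasets in [DLPM21] have $n/d^2\le1/4$. The largest ratio belongs to their high-coherence matrix, the only one on which they report a slowdown for LESS-uniform. This agrees with our formula, although their sketch sizes $4d$ and $8d$ are too small for (2) to apply.

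A lower bound in mean square could be driven by rare runs. The next result limits that effect. Let $g,g_1,g_2,\dots$ be independent standard Gaussians, and let

$$c_*=\exp(\mathbb E\log g^2)=0.2807\ldots$$

In Theorems 4 and 5, the step size is $1-d/m$, and we set $\mathrm{err}_T=0$ on runs where the conditioning event fails. Both theorems then also hold under any other convention.

**Theorem 4 (Typical runs).** *Assume (2). For every $T\ge1$ there is a starting point such that, for all $\epsilon\in(0,1)$,*

$$\Pr\Big\{\mathrm{err}_T\le\Big(e^{-\epsilon}c_*\frac\Lambda m\Big)^T\Big\}\ \le\ 3e^{-c\epsilon^2T}+\Big(\frac{CK}\Lambda\Big)^{T/2}\eta^{1/3}.$$

For $s=\Omega(\tau)$ and fixed $\epsilon$, the right side vanishes when $T\to\infty$ with $T=o(\log(m/K))$. The following example shows that $c_*$ cannot be increased.

**Theorem 5 (One outlier).** *Let $p$ be uniform, let $l_1=1$, and assume (2). Let $d\to\infty$ with*

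$$\max_{i\ge2}l_i\to0,\qquad \frac{\kappa n}{sd}\to\sigma\in(0,\infty),\qquad \frac{(A(x_0-x^*))_1^2}{\|A(x_0-x^*)\|^2}\to\beta.$$

*Then, for every fixed $T$, in distribution,*

$$\Big(\frac md\Big)^T\mathrm{err}_T\ \longrightarrow\ L_T=1+\beta\sum_{t=1}^T\sigma^tg_1^2\cdots g_t^2.$$

Here $s^*/s\to\sigma$ and $\Lambda/d\to\max\{1,\sigma\}$. For $\beta>0$, the strong law of large numbers gives $L_T^{1/T}\to\max\{1,c_*\sigma\}$ almost surely. Since $L_T$ increases with $\beta$, any $\sigma>1/c_*$ shows that the constant in Theorem 4 is sharp.

With limits taken in this order, the example has two thresholds. The mean-square error loses the Gaussian rate at $s=s^*$, while typical runs keep it down to $s=c_*s^*$.

### 1.2 Related work

The closest work is [DLPM21], which builds on the LESS embeddings of [DLDM21]. We use their sketches, their scaling, and their device of isolating one row by the Sherman–Morrison formula. Exact rates were known for Gaussian and Haar sketches, and asymptotically for Hadamard sketches [LP19, LLDP20]. Those formulas involve only scalar inverse moments and do not depend on the data.

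Later work studied sparser sketches. LESS embeddings with polylogarithmically many non-zeros per row are subspace embeddings [CDDR24], and [GTD24] bounds the bias of sketched least squares as a function of $s$. For row sampling, [NLLM25] characterizes the inversion bias and proves convergence guarantees for a debiased sub-sampled Newton method. The recent paper [MLD26] derives upper bounds for fresh sampling from a one-step variance, which for exact leverage scores is $(d-1)/m$ in our notation. This matches $\Lambda=d-1$ at $s=\kappa=\tau=1$.

Lower bounds are known for inversion bias and concentration properties [DLDM21, Der23], and for one-shot sketch-and-solve [PW16, EW26]. To our knowledge, none of these works determines the data-dependent multi-step rate or a sparsity threshold for it.

Several of our tools come from elsewhere. We exchange rows by Lindeberg's method [Lin22]. Fourth-moment operators are standard in the analysis of least-mean-squares algorithms [DB15]. The constant $c_*$, and the idea of losing it once per independent Gaussian block, come from Barvinok's permanent estimator [Bar99]. The limit in Theorem 5 is a perpetuity of the kind studied in [Kes73], and related recursions have been used to explain heavy tails in stochastic optimization [HM21].

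## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|v\|_H^2=v^\top Hv$. The constants $C,c>0$ depend only on the sub-Gaussian norm of the entries, and the constant in (2) is taken sufficiently large. Let $\gamma=d/m$, so that $\gamma\le\eta^2$. Let $U=AH^{-1/2}$ have rows $u_i^\top$. Then $\sum_iu_iu_i^\top=I$ and $P_{ij}=u_i^\top u_j$.

**Definition 1** ([DLPM21]). Let $p$ be a distribution on $\{1,\dots,n\}$ with positive entries. Draw $s$ indices independently from $p$, and let $k_i$ count the occurrences of $i$. Independently, let $\xi_1,\dots,\xi_n$ be i.i.d. sub-Gaussian with mean $0$, variance $1$ and fourth moment $\kappa$. A *$(p,s)$-sparsified sketch* has $m$ independent rows distributed as $(m-d)^{-1/2}\big(\xi_i\sqrt{k_i/(sp_i)}\big)_{i\le n}$.

Put $z=\sum_i\xi_i\sqrt{k_i/(sp_i)}\,u_i$. For independent copies $z_1,\dots,z_m$, let

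$$W=U^\top S^\top SU=\frac1{m-d}\sum_{j=1}^mz_jz_j^\top,\qquad Q=W^{-1},\qquad\mathcal E=\{W\succeq I/2\}.$$

In terms of $\Delta_t=H^{1/2}(x_t-x^*)$, iteration (1) reads $\Delta_{t+1}=(I-\mu_tQ_t)\Delta_t$.

**Operators.** Our operators act on symmetric $d\times d$ matrices, with inner product $\langle B,B'\rangle=\operatorname{tr}(BB')$. The identity is $\mathcal I$, and $\Pi(B)=\frac{\operatorname{tr}B}dI$ is the orthogonal projection onto multiples of $I$. Let $\|\mathcal A\|_\infty=\sup_{\|B\|\le1}\|\mathcal A(B)\|$. Every eigenvalue of a self-adjoint $\mathcal A$ is at most $\|\mathcal A\|_\infty$ in absolute value.

Suppose that $\mathcal A$ is self-adjoint, preserves positive semidefinite (psd) matrices, and has largest eigenvalue $\lambda$. Then its $T$-th power satisfies

$$\lambda^T\le\|\mathcal A^T(I)\|\le\sqrt d\,\lambda^T.\tag{4}$$

To see this, split $B$ into positive and negative parts, which gives $|\langle B,\mathcal A(B)\rangle|\le\langle|B|,\mathcal A(|B|)\rangle$. Hence $\lambda$ is the operator norm for the Frobenius norm, proving the upper bound. It also follows that $\lambda$ has a psd eigenvector $B_*$. Normalizing $\|B_*\|=1$ gives $\mathcal A^T(I)\succeq\lambda^TB_*$.

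## 3 The Gap between LESS and Gaussian Embeddings

The matrix $\mathbb E[Q^2]$ describes one step of the iteration. To follow many steps, we need the whole map $B\mapsto\mathbb E[QBQ]$. We express it through two self-adjoint operators:

$$\mathcal C(B)=\mathbb E\big[(z^\top Bz-\operatorname{tr}B)\,zz^\top\big],\qquad \mathcal L(B)=\mathbb E\big[(zz^\top-I)B(zz^\top-I)\big].$$

When $\mathbb E\,zz^\top=I$, they are related by $\mathcal L=d\,\Pi+\mathcal C-\mathcal I$. We define $\Lambda=\lambda_{\max}(\mathcal L)$.

**Condition 1 (Moments of a row).** We have $\mathbb E\,zz^\top=I$, and for all unit $v$ and symmetric $B$ with $\|B\|\le1$:

- (a) $\|\mathcal C(B)\|\le C\alpha$;
- (b) $\mathbb E\big[(v^\top z)^2(z^\top Bz-\operatorname{tr}B)^2\big]\le C\alpha K$;
- (c) $\mathbb E\big[(v^\top z)^2\|z\|^6\big]\le CK^3$.

Part (a) implies $\Lambda\le\|\mathcal L\|_\infty\le d+C\alpha$ and $\mathbb E[\|z\|^2zz^\top]\preceq CK\cdot I$. Testing $\mathcal L$ on $I$ gives $\Lambda\ge\mathbb E\|z\|^4/d-1\ge d-1$.

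The following is our main technical result (proof in Appendix A).

**Theorem 6.** *Assume Condition 1 and (2). Let $Z=I-Q$ and $\mathcal V=\frac d{m-d}\Pi+\frac1m(\mathcal C-\mathcal I)$. Then $\Pr(\mathcal E)\ge1-de^{-cm/K}$, and for all symmetric $B$,*

$$\|\mathbb E_{\mathcal E}Z\|\le\frac{C\alpha}m,\qquad \big\|\mathbb E_{\mathcal E}[ZBZ]-\mathcal V(B)\big\|\le\frac{C\eta\alpha}m\|B\|.$$

The error is smaller, by a factor $\eta$, than the scale $\alpha/m$ of the non-Gaussian term. This is what makes lower bounds possible. The next lemma evaluates that term (proof in Appendix C).

**Lemma 7.** *Condition 1 holds for the sparsified vector $z$, and also for a standard Gaussian vector. For the former,*

$$\mathcal L=\Big(1-\frac1s\Big)d\,\Pi+\frac\kappa s\,\mathcal P+\mathcal R,\qquad \mathcal P(B)=\sum_i\frac{u_i^\top Bu_i}{p_i}\,u_iu_i^\top,\tag{5}$$

*where*

$$\mathcal R(B)=\Big(1-\frac2s\Big)B+\Big(1-\frac1s\Big)(\kappa-3)\sum_i(u_i^\top Bu_i)\,u_iu_i^\top.$$

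*Moreover, $\|\mathcal P\|_\infty\le\tau d$ and $\|\mathcal R\|_\infty\le1+|\kappa-3|$.*

To connect this with Section 1.1, let $J(B)=(u_i^\top Bu_i)_{i\le n}$. Then $JJ^*=(P_{ij}^2)_{i,j}$ and $\mathcal P=J^*\operatorname{diag}(1/p)J$. Hence $\mathcal P$ is a psd operator, with

$$\lambda_{\max}(\mathcal P)=\tau_\circ d,\qquad \langle I,\mathcal P(I)\rangle/d=\bar\tau d.\tag{6}$$

This shows $\bar\tau\le\tau_\circ\le\tau$, and Cauchy–Schwarz gives $\bar\tau\ge1$.

Similarly, $\mathcal L-\mathcal R=J^*DJ$ with $D=(1-\frac1s)\mathbf 1\mathbf 1^\top+\frac\kappa s\operatorname{diag}(1/p)$. Its non-zero eigenvalues are those of $JJ^*D$, which is the matrix (3) because $\sum_jP_{ij}^2=l_i$.

## 4 Mean-Square Convergence Analysis

Define $\Psi_\mu(B)=\mathbb E_{\mathcal E}[(I-\mu Q)B(I-\mu Q)]$. This operator is self-adjoint and preserves psd matrices. Theorem 6 lets us compare it with $\mathcal L/m$ (proof in Appendix B).

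**Lemma 8.** *Assume Condition 1 and (2). For every $\mu\in\mathbb R$ and every unit vector $v$,*

$$\lambda_{\max}(\Psi_\mu)\ge\frac{\Lambda-C\eta\alpha}m,\qquad v^\top\Psi_\mu(I)v\ge\frac{v^\top\mathcal L(I)v-C\eta\alpha}m.$$

*For $\mu=1-\gamma$, the reverse inequalities hold with $+C\eta\alpha$ in place of $-C\eta\alpha$.*

**Proof of Theorem 1.** The sketches remain independent after conditioning, so

$$\mathbb E_{\mathcal E}\|\Delta_T\|^2=\Delta_0^\top\Psi_\mu^T(I)\Delta_0.$$

Set $\rho(\mu)=\lambda_{\max}(\Psi_\mu)$, and apply (4) and Lemma 8. ∎

**Proof of Corollary 2.** Let $\mathcal X=(1-\frac1s)\Pi$ and $\mathcal Y=\frac\kappa{sd}\mathcal P$. By Theorem 1 and (5), the ratio $\rho/(d/m)$ is within $\varepsilon$ of $\lambda_{\max}(\mathcal X+\mathcal Y)$. By (6), this eigenvalue is at least $\lambda_{\max}(\mathcal Y)=s^*/s$. Testing on $I$ shows that it is also at least $1+(\kappa\bar\tau-1)/s$.

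For the upper bound, $\mathcal X+\mathcal Y$ has the same non-zero eigenvalues as

$$\begin{pmatrix}\mathcal X&\mathcal X^{1/2}\mathcal Y^{1/2}\\ \mathcal Y^{1/2}\mathcal X^{1/2}&\mathcal Y\end{pmatrix}.$$

The diagonal part has norm at most $\max\{1,s^*/s\}$. The off-diagonal part has norm at most $\lambda_{\max}(\Pi\mathcal Y\Pi)^{1/2}=\sqrt{\kappa\bar\tau/s}$. The last claim follows because (2) forces $\eta\to0$ as $d\to\infty$, and so $\varepsilon\to0$. ∎

**Proof of Corollary 3.** We have $0\preceq\mathcal P(I)\preceq\tau d\,I$, with equality on the right under the extremal condition. Insert this into (5) and apply Lemma 8 at each step, conditionally on the earlier sketches. The bounds then multiply. ∎

If $\kappa\tau\ge3/2$, then $\kappa\tau-1\ge\tau/3$. For a large enough constant in (2), the excess in the extremal case is therefore at least $\tau/(6s)-C/d$. This proves the necessity claims that follow Corollary 3. For the last of them, take $k=1$, so that $\tau=n/d$.

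Those claims do not depend on our choice of conditioning event. With step size $1-\gamma$, we have $\mathrm{err}_1\le1$ on $\mathcal E$. Conditioning instead on any event of probability at least $1-1/m$ thus lowers the one-step expectation by at most $O(1/m)$, which is absorbed in $\varepsilon$.

## 5 Convergence of Typical Runs

We now fix $\mu=1-\gamma$. The normalized iteration matrix and its linearization are

$$M=\eta^{-1}(I-\mu Q)\,1_{\mathcal E},\qquad G=\frac1{\sqrt{mK}}\sum_{j=1}^m(z_jz_j^\top-I).$$

The next lemma says that, as measured by the Laplace transform and up to a small error, one step is no more likely to be unusually successful than multiplication by a scalar Gaussian (proof in Appendix D).

**Lemma 9.** *Assume Condition 1 and (2). For every vector $v$, we have $\mathbb E\|(M-G)v\|\le C\eta\|v\|$ and $\mathbb E\|Mv\|\le C\|v\|$. For every psd $B$,*

$$\mathbb E\exp\big(-v^\top MBMv\big)\le\mathbb E\exp\big(-g^2\,v^\top\mathcal L(B)v/K\big)+C\eta^{1/3}\|B\|^{1/2}\|v\|.$$

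**Proof of Theorem 4.** By (4), we can choose a unit vector $\Delta_0$ with $\Delta_0^\top\mathcal L^T(I)\Delta_0\ge\Lambda^T$. Let $v_0=\Delta_0$ and $v_{t+1}=M_tv_t$, so that $\|v_T\|^2=(m/K)^T\mathrm{err}_T$. With $u=(e^{-\epsilon}c_*\Lambda/K)^{-T}$, the probability in the theorem is

$$\Pr\{u\|v_T\|^2\le1\}\le e\cdot\mathbb E\,e^{-u\|v_T\|^2}.$$

Define $B_T=uI$ and $B_t=g_{t+1}^2\mathcal L(B_{t+1})/K$, with the $g_t$ independent of the sketches. Lemma 9, applied conditionally on $v_t$ and $B_{t+1}$, gives

$$\mathbb E\,e^{-v_{t+1}^\top B_{t+1}v_{t+1}}\le\mathbb E\,e^{-v_t^\top B_tv_t}+C\eta^{1/3}\,\mathbb E\|B_{t+1}\|^{1/2}\,\mathbb E\|v_t\|.$$

Here $\mathbb E\|v_t\|\le C^t$ and $\mathbb E\|B_{t+1}\|^{1/2}\le C^{T-t-1}\sqrt u$. Summing over $t$ and enlarging $C$,

$$\mathbb E\,e^{-u\|v_T\|^2}\le\mathbb E\exp\Big(-e^{\epsilon T}\prod_{t=1}^T\frac{g_t^2}{c_*}\Big)+C^T\eta^{1/3}\sqrt u.$$

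The last term has the form stated in the theorem.

The variable $\log(g^2/c_*)$ is centered and has finite exponential moments of all orders in $(-\frac12,\frac12)$. Hence $\mathbb E(g^2/c_*)^{-\theta}\le e^{C\theta^2}$ for $0<\theta\le\frac14$. Since $e^{-x}\le x^{-\theta}$ for $x>0$, the first term is at most $e^{(C\theta^2-\epsilon\theta)T}$. Taking $\theta=c\epsilon$ completes the proof. ∎

Theorem 5 follows from the same linearization and is proved in Appendix D.2.

## 6 Conclusions

For least squares with $s\gtrsim\tau$ and $m\gtrsim d\log d$, one eigenvalue governs the mean-square trade-off between sparsity and convergence. It identifies the matrices on which uniform sparsification costs nothing asymptotically, and it gives the cost on the others. Quadratics are self-concordant and have a constant Hessian, so our lower bounds also limit any guarantee for the function classes of [DLPM21].

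We have not treated regularization, and our results on typical runs cover only short horizons. Finding the almost-sure rate as $T\to\infty$ at a fixed sketch size remains open.

## A Inverse Moments beyond the Gaussian Term (Proof of Theorem 6)

Let $N=m-d\ge m/2$. We start from a Gaussian sketch and replace its rows one at a time. Fix a unit vector $v$ and a symmetric $B$ with $\|B\|\le1$. Since the matrices in the theorem are symmetric, it suffices to estimate the expectations of $v^\top Zv$ and $v^\top ZBZv$.

### A.1 Mixed sketches

Let $W'=\frac1N\sum_{j\le k}z_jz_j^\top$, where $k\in\{m-1,m\}$. Here the $z_j$ are independent, and each is either standard Gaussian or distributed as $z$.

The matrix Laplace bound [Tro12, Theorem 3.6] states that, for independent symmetric $X_j$ and $\theta>0$,

$$\Pr\Big\{\lambda_{\max}\Big(\sum_jX_j\Big)\ge t\Big\}\le e^{-\theta t}\operatorname{tr}\exp\Big(\sum_j\log\mathbb E\,e^{\theta X_j}\Big).$$

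Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, Condition 1(a) gives $\mathbb E\,e^{-\theta z_jz_j^\top}\preceq e^{-\theta+CK\theta^2}I$. Take $X_j=-z_jz_j^\top$, $t=-k/2$ and $\theta=c/K$. As $k\ge N$, we obtain

$$\Pr\{W'\not\succeq I/2\}\le\delta_0:=de^{-cm/K}\le m^{-8},\tag{7}$$

where the last step uses (2).

Next, decomposing into bias and variance gives $\mathbb E(W'-I)^2\preceq C(\gamma^2+K/m)I$. Since $I-W'^{-1}=W'^{-1}(W'-I)$, every fixed unit vector $e$ satisfies

$$\mathbb E\big[\|(I-W'^{-1})e\|\,1_{\{W'\succeq I/2\}}\big]\le C\eta.\tag{8}$$

### A.2 The Gaussian sketch

When all rows are Gaussian, the inverse Wishart moments [vR88] are

$$\mathbb E\,Q=\frac N{N-1}I,\qquad \mathbb E[QBQ]=\frac N{N-3}B+\frac{N\operatorname{tr}B}{(N-1)(N-3)}I.$$

Therefore, with errors measured in spectral norm,

$$\mathbb E\,Z=O(1/m),\qquad \mathbb E[ZBZ]=\frac{\operatorname{tr}B}NI+\frac Bm+O(d/m^2).\tag{9}$$

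Each diagonal entry of $Q$ is distributed as $N/\chi^2_{N+1}$, so $\mathbb E\|Z\|^4\le Cd^4$. By (7) and Cauchy–Schwarz, inserting $1_{\mathcal E}$ changes these expectations by $O(m^{-2})$.

### A.3 Exchanging one row

Consider two sketches that differ only in one row, which is Gaussian in the first and distributed as $z$ in the second. Let $W_0$ be the contribution of the $m-1$ shared rows to $W$, and let $\mathcal E_0=\{W_0\succeq I/2\}$.

For both sketches, $\mathcal E_0\subseteq\mathcal E$, and $\|Z\|\le1$ on $\mathcal E$. So replacing $1_{\mathcal E}$ by $1_{\mathcal E_0}$ changes each expectation by at most $\delta_0$.

Condition on the shared rows, on the event $\mathcal E_0$. Write $z$ for the remaining vector, under either law, and $\mathcal C_z$ for its operator. In the Gaussian case, $\mathcal C_z=2\mathcal I$. Let $R=W_0^{-1}$ and $Z_0=I-R$, so that $\|R\|\le2$. The Sherman–Morrison formula gives

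$$Z=Z_0+h\,Rzz^\top R,\qquad h=\frac1{N+z^\top Rz}.$$

Let $\bar h=1/(N+\operatorname{tr}R)$ and $q=z^\top Rz-\operatorname{tr}R$. Both denominators are at least $m/2$. By Taylor's theorem, for $k\in\{1,2\}$,

$$|h^k-\bar h^k|\le\frac{C|q|}{m^{k+1}},\qquad |h^k-\bar h^k+k\bar h^{k+1}q|\le\frac{Cq^2}{m^{k+2}}.$$

For any vectors $a,w$, we have $\mathbb E_z[(a^\top z)(w^\top z)q]=a^\top\mathcal C_z(R)w$. Condition 1(a) bounds this linear term. Condition 1(b) and Cauchy–Schwarz bound the remainder. Since $K\le m$, we get

$$\big|\mathbb E_z[(a^\top z)(w^\top z)(h^k-\bar h^k)]\big|\le\frac{C\alpha}{m^{k+1}}\|a\|\|w\|.\tag{10}$$

**First moment.** Let $w=Rv$. By (10),

$$\mathbb E_z\,v^\top Zv=v^\top Z_0v+\bar h\|w\|^2+O(\alpha/m^2).$$

The leading terms are the same under both laws. Summing over the $m$ exchanges and using (9) gives $|\mathbb E[v^\top Zv\,1_{\mathcal E}]|\le C\alpha/m$.

**Second moment.** Let $a=RBZ_0v$ and $B'=RBR$. Then

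$$v^\top ZBZv=v^\top Z_0BZ_0v+2h(a^\top z)(w^\top z)+h^2(w^\top z)^2\,z^\top B'z.$$

By (10), the middle term has mean $2\bar h\,a^\top w+O(\alpha\|Z_0v\|/m^2)$. For the last term, write

$$h^2z^\top B'z=\bar h^2z^\top B'z+(h^2-\bar h^2)\operatorname{tr}B'+(h^2-\bar h^2)(z^\top B'z-\operatorname{tr}B').$$

Multiply by $(w^\top z)^2$ and take expectations. The three pieces contribute as follows.

- The first gives exactly $\bar h^2\big(\|w\|^2\operatorname{tr}B'+w^\top\mathcal C_z(B')w\big)$.
- The second gives $O(\alpha d/m^3)$, by (10).
- The third gives $O(\alpha K/m^3)$, by Cauchy–Schwarz and Condition 1(b).

Let $\mathcal D=\mathcal C-2\mathcal I$, so that $\|\mathcal D\|_\infty\le C\alpha$. Since $\bar h^2=m^{-2}(1+O(\gamma))$, the exchange changes the conditional mean by

$$\frac{w^\top\mathcal D(B')w}{m^2}+O\Big(\frac\alpha{m^2}\big(\|Z_0v\|+\eta^2\big)\Big).\tag{11}$$

Because $w=v-Z_0v$, we may replace $w$ by $v$ within the same error.

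It remains to replace $B'$ by $B$. By self-adjointness,

$$v^\top\mathcal D(B'-B)v=\langle\mathcal D(vv^\top),B'-B\rangle.$$

By duality, $\mathcal D(vv^\top)$ has nuclear norm at most $C\alpha$. Write it as $\sum_j\nu_je_je_j^\top$, where the unit vectors $e_j$ are deterministic and $\sum_j|\nu_j|\le C\alpha$. Since $|e_j^\top(RBR-B)e_j|\le3\|Z_0e_j\|$, inequality (8) gives

$$\mathbb E\big[|v^\top\mathcal D(B'-B)v|\,1_{\mathcal E_0}\big]\le C\eta\alpha.$$

Now average (11) over the shared rows, using (7) and (8). Each exchange changes $\mathbb E[v^\top ZBZv\,1_{\mathcal E}]$ by

$$m^{-2}\,v^\top\mathcal D(B)v+O(\eta\alpha/m^2).$$

Adding the $m$ changes to (9) yields $v^\top\mathcal V(B)v+O(\eta\alpha/m)$. Finally, dividing by $\Pr(\mathcal E)$ changes either moment by at most $\delta_0$. ∎

## B From Inverse Moments to Rates (Proof of Lemma 8)

Since $I-\mu Q=(1-\mu)I+\mu Z$, Theorem 6 gives

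$$\big\|\Psi_\mu-(1-\mu)^2\mathcal I-\mu^2\mathcal V\big\|_\infty\le C\big(|\mu(1-\mu)|+\mu^2\eta\big)\frac\alpha m.\tag{12}$$

**Comparing $\mathcal V$ with $\mathcal L$.** For $a\ge0$, let

$$\psi(a)=\lambda_{\max}\big(\mathcal C-\mathcal I-a(\mathcal I-\Pi)\big).$$

This function is convex and non-increasing. It satisfies $|\psi|\le C\alpha$, where the lower bound comes from testing on $I$.

With $d'=d/(1-\gamma)$, we have $\Lambda=d+\psi(d)$ and $m\lambda_{\max}(\mathcal V)=d'+\psi(d')$. By convexity,

$$0\le\psi(d)-\psi(d')\le\gamma\big(\psi(0)-\psi(d')\big)\le C\gamma\alpha.$$

This proves the first identity below. The second follows from the definitions.

$$\lambda_{\max}(\mathcal V)=\frac\gamma{1-\gamma}+\frac{\Lambda-d}m+O\Big(\frac{\gamma\alpha}m\Big),\qquad v^\top\mathcal V(I)v=\frac\gamma{1-\gamma}+\frac{v^\top\mathcal L(I)v-d}m.$$

We now treat both claims together. Let $F(\mu)$ denote $\lambda_{\max}(\Psi_\mu)$ or $v^\top\Psi_\mu(I)v$, and let $\zeta$ denote $\Lambda-d$ or $v^\top\mathcal L(I)v-d$, respectively. Then $F\ge0$ and $|\zeta|\le C\alpha$. By (12),

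$$\big|F(\mu)-(1-\mu)^2-\mu^2r\big|\le C\big(|\mu(1-\mu)|+\mu^2\eta\big)\frac\alpha m,\qquad r=\frac\gamma{1-\gamma}+\frac\zeta m.$$

**The step size $1-\gamma$.** Substituting gives

$$F(1-\gamma)=\gamma^2+\gamma(1-\gamma)+\frac\zeta m+O\Big(\frac{\eta\alpha}m\Big)=\frac{d+\zeta}m+O\Big(\frac{\eta\alpha}m\Big).$$

**Other step sizes.** Let $\theta=\eta\alpha/K\le1/2$. By the AM–GM inequality,

$$C|\mu(1-\mu)|\frac\alpha m\le\theta(1-\mu)^2+C'\mu^2\frac{\eta\alpha}m.$$

Hence $F(\mu)\ge(1-\theta)(1-\mu)^2+\mu^2r'$, where $r'=r-C''\eta\alpha/m$.

If $r'\le0$, the claim follows from $F\ge0$ and $(d+\zeta)/m\le r$. Otherwise $0<r'\le CK/m$, and minimizing over $\mu$ gives

$$F(\mu)\ge(1-\theta)\frac{r'}{1+r'}.$$

The function $x/(1+x)$ equals $\gamma$ at $x=\gamma/(1-\gamma)$, and its derivative is $1-O(\eta^2)$ on $[0,CK/m]$. Thus $r'/(1+r')=(d+\zeta)/m+O(\eta\alpha/m)$. Since $\theta r'\le C\eta\alpha/m$, the claim follows. ∎

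## C Moments of a Sparsified Row (Proof of Lemma 7)

Let $t_1,\dots,t_s$ be the sampled indices, and define

$$\Sigma_j=\frac{u_{t_j}u_{t_j}^\top}{sp_{t_j}},\qquad\Sigma=\sum_{j=1}^s\Sigma_j.$$

The $\Sigma_j$ are i.i.d. and psd, with $\mathbb E\Sigma_j=I/s$ and $\|\Sigma_j\|_F=\operatorname{tr}\Sigma_j\le\alpha$. Given the indices, $z=F\xi$ for a matrix $F$ with $FF^\top=\Sigma$. In particular, $\mathbb E\,zz^\top=I$.

### C.1 The formula and part (a)

Expanding in the independent entries of $\xi$ gives

$$\mathbb E_\xi(z^\top Bz)^2=(\operatorname{tr}B\Sigma)^2+2\operatorname{tr}(B\Sigma B\Sigma)+(\kappa-3)\sum_i\frac{k_i^2}{s^2p_i^2}(u_i^\top Bu_i)^2.$$

In the first two terms, separate equal and distinct pairs of samples. In the third, use $\mathbb Ek_i^2=sp_i+s(s-1)p_i^2$. This gives

$$\mathbb E(z^\top Bz)^2=\Big(1-\frac1s\Big)\Big[(\operatorname{tr}B)^2+2\operatorname{tr}B^2+(\kappa-3)\sum_i(u_i^\top Bu_i)^2\Big]+\frac\kappa s\sum_i\frac{(u_i^\top Bu_i)^2}{p_i}.$$

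Since $\langle B,\mathcal L(B)\rangle=\mathbb E(z^\top Bz)^2-\operatorname{tr}B^2$, polarization proves (5).

The bounds on $\mathcal P$ and $\mathcal R$ follow from $\|\sum_ic_iu_iu_i^\top\|\le\max_i|c_i|$. Finally,

$$\mathcal C=-\frac ds\Pi+\frac\kappa s\mathcal P+\mathcal R+\mathcal I,$$

and $d/s\le\alpha$, which proves (a).

### C.2 Parts (b) and (c)

Integrating the Hanson–Wright inequality [RV13] gives $\|\xi^\top D\xi-\operatorname{tr}D\|_{L^6}\le C\|D\|_F$ for every fixed matrix $D$. So, conditionally on the indices,

$$\|(v^\top z)^2\|_{L^2}\le Cv^\top\Sigma v,\qquad \|z^\top Bz-\operatorname{tr}B\Sigma\|_{L^4}\le C\|\Sigma\|_F,\qquad \big\|\|z\|^2\big\|_{L^6}\le C\operatorname{tr}\Sigma.$$

By Cauchy–Schwarz, the left sides of (b) and (c) are at most $C\,\mathbb E[v^\top\Sigma v\cdot\phi]$, where respectively

$$\phi=\big(\operatorname{tr}B(\Sigma-I)\big)^2+\|\Sigma\|_F^2\qquad\text{and}\qquad\phi=(\operatorname{tr}\Sigma)^3.$$

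By symmetry,

$$\mathbb E[v^\top\Sigma v\cdot\phi]=s\,\mathbb E\big[v^\top\Sigma_1v\cdot\mathbb E[\phi\mid t_1]\big]\le\max_{t_1}\mathbb E[\phi\mid t_1].$$

Let $\Sigma'=\Sigma-\Sigma_1$. Using independence and $\sum_j\mathbb E(\operatorname{tr}\Sigma_j)^k\le\alpha^{k-1}d$, we obtain

$$\mathbb E\big[(\operatorname{tr}B(\Sigma-I))^2\mid t_1\big]\le4\alpha^2+\alpha d,$$

$$\mathbb E\|\Sigma'\|_F^2\le d+\alpha d,\qquad \mathbb E(\operatorname{tr}\Sigma')^3\le d^3+3\alpha d^2+\alpha^2d.$$

Together with $\operatorname{tr}\Sigma_1\le\alpha$, these bound $\mathbb E[\phi\mid t_1]$ by $C\alpha K$ and $CK^3$, respectively.

For a standard Gaussian vector, $\mathcal C=2\mathcal I$, and the same Hanson–Wright bounds apply with $\Sigma=I$. ∎

## D Typical Runs (Proofs of Lemma 9 and Theorem 5)

### D.1 Proof of Lemma 9

Let $Y=zz^\top-I$. Its eigenvalues are $\|z\|^2-1$ and $-1$, so $Y^4\preceq I+\|z\|^6zz^\top$. For unit $v$, Condition 1 gives

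$$\|\mathbb EY^2\|\le CK,\qquad \mathbb E\|Yv\|^4\le v^\top\mathbb E[Y^4]v\le CK^3,\qquad \mathbb E\|Yv\|^3\le CK^2.\tag{13}$$

The third bound follows from the first two by Cauchy–Schwarz.

**Linearization.** Let $X=\frac1m\sum_jY_j=\eta G$. On $\mathcal E$, we have $Q=\mu(I+X)^{-1}$ and $\|(I+X)^{-1}\|\le4$, and

$$I-\mu Q-X=(I+X)^{-1}\big((1-\mu^2)I-X^2\big).$$

For an independent copy $Y'$ of $Y$,

$$\mathbb EX^4=\frac1{m^3}\mathbb EY^4+\frac{m-1}{m^3}\,\mathbb E\big[Y^2Y'^2+YY'^2Y+YY'YY'\big].$$

Each of the three mixed terms has expected quadratic form at most $\|\mathbb EY^2\|^2$ at a unit $v$. For the last one, apply Cauchy–Schwarz to $\langle Y'Yv,YY'v\rangle$. Hence $\mathbb E\|X^2v\|^2\le C\eta^4$.

Also, $1-\mu^2\le2\eta^2$ and $\mathbb E[\|Gv\|1_{\mathcal E^c}]\le C\sqrt{\delta_0}$. Together these give $\mathbb E\|(M-G)v\|\le C\eta$. Since $\mathbb E\|Gv\|^2\le C$, we also get $\mathbb E\|Mv\|\le C$.

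**Laplace transform.** Now let $v$ be arbitrary, and put $\omega=\|B\|^{1/2}\|v\|$. The map $y\mapsto e^{-\|y\|^2}$ is 1-Lipschitz, so replacing $M$ by $G$ costs at most $C\eta\omega$.

We have $B^{1/2}Gv=m^{-1/2}\sum_jy_j$, where the vectors $y_j=K^{-1/2}B^{1/2}Y_jv$ are i.i.d. and centered. Their covariance $\Gamma$ has trace $v^\top\mathcal L(B)v/K$. By (13), $\mathbb E\|y_1\|^3\le C\sqrt K\omega^3$.

Expanding the characteristic function of each summand to second order gives, for every $\theta\in\mathbb R^d$,

$$\Big|\mathbb E\,e^{i\theta^\top B^{1/2}Gv}-e^{-\theta^\top\Gamma\theta/2}\Big|\le\frac{C\,\mathbb E|\theta^\top y_1|^3}{\sqrt m}.$$

Averaging over $\theta\sim\mathcal N(0,2I)$, and noting that both averages lie in $[0,1]$, we get

$$\Big|\mathbb E\,e^{-\|B^{1/2}Gv\|^2}-\det(I+2\Gamma)^{-1/2}\Big|\le\min\{1,C\eta\omega^3\}\le C\eta^{1/3}\omega.$$

Finally, $\det(I+2\Gamma)^{-1/2}\le(1+2\operatorname{tr}\Gamma)^{-1/2}=\mathbb E\,e^{-g^2\operatorname{tr}\Gamma}$. ∎

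### D.2 Proof of Theorem 5

Since $l_1=1$, the vector $e=u_1$ has unit length. Let $P_\perp=I-ee^\top$. The assumptions imply $n/d\to\infty$, $s\to\infty$, $K=\Theta(d)$ and $\eta\to0$. By (5), uniformly over $\|B\|\le1$,

$$\frac1d\mathcal L(B)=\frac{\operatorname{tr}B}dI+\sigma\,(e^\top Be)\,ee^\top+o(1).\tag{14}$$

Indeed, the rows $i\ge2$ contribute at most $\frac{\kappa n}{sd}\max_{i\ge2}l_i$ in norm to $\frac{\kappa}{sd}\mathcal P(B)$.

Rescale $M$ and $G$ by the bounded factor $\sqrt{K/d}$, so that $\mathbb E[GBG]=\mathcal L(B)/d$. We need three facts, uniformly over unit vectors $v$.

1. **$\mathbb E(e^\top GP_\perp v)^2\to0$.** This is (14) with $B=ee^\top$.

2. **$e^\top Ge\to\mathcal N(0,\sigma)$ in distribution.** This is a sum of $m$ i.i.d. centered terms, and its variance tends to $\sigma$ by (14). By (13), the fourth moments of the terms sum to $O(K^3/(md^2))\to0$. Lyapunov's theorem applies.

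3. **$\|P_\perp Gv\|^2\to1$ in $L^2$.** Write $P_\perp Gv=m^{-1/2}\sum_jy_j$ with $y_j=d^{-1/2}P_\perp Y_jv$, and let $\Gamma$ be the covariance of $y_1$. Taking $B=P_\perp$ in (14) gives $\operatorname{tr}\Gamma\to1$. Taking $B=ww^\top$ for unit $w\perp e$ gives $\|\Gamma\|\to0$. Hence
$$\operatorname{Var}\|P_\perp Gv\|^2\le\frac{\mathbb E\|y_1\|^4}m+2\|\Gamma\|\operatorname{tr}\Gamma\to0.$$

Let $v_0=\Delta_0/\|\Delta_0\|$ and $v_{t+1}=M_tv_t$. Then $(e^\top v_0)^2\to\beta$ and $\|v_T\|^2=(m/d)^T\mathrm{err}_T$. By Lemma 9, for each fixed $t$, the norm $\|v_t\|$ is bounded in probability and $v_{t+1}=G_tv_t+o_P(1)$.

Since $G_t$ is independent of $v_t$, facts 1 and 3 give

$$e^\top v_{t+1}=(e^\top G_te)(e^\top v_t)+o_P(1),\qquad \|v_{t+1}\|^2=\|v_t\|^2+(e^\top v_{t+1})^2+o_P(1).$$

Unrolling these recursions,

$$\|v_T\|^2=1+\beta\sum_{t=1}^T\prod_{j=0}^{t-1}(e^\top G_je)^2+o_P(1).$$

The theorem follows from fact 2 and the independence of the $G_j$. ∎
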